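\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dx}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hb}{\mathfrak{h}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}

\title{Fixed Effects Panel Regressions under Coordinatewise Mixing: Irremovable Bias and Dimension Thresholds}
\author{Claude}
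\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The paper gives lower bounds for panel regressions with $N$ entities, $T$ periods, $p$ regressors, and unrestricted fixed effects. We work under the conditions of Babii, Ball, Ghysels, and Striaukas: contemporaneous exogeneity, and $\tau$-mixing of the error, of each regressor, and of their products, taken one at a time. We construct stationary panels in which all of these series are i.i.d., and yet every estimator of $s$ slopes has worst-case error at least $\sqrt{s}/(2T)$, however large $N$ is. Under growth conditions on $s$ and $p$, including $s\leq cT$, the fixed effects sparse-group LASSO with an enlarged penalty attains the minimax rate for any ratio $N/T$. Sharper results hold for standardized, uncorrelated, serially independent variables whose products mix at rate $k^{-a}$ with $1<a<3/2$, when $T\to\infty$ and $N$ is sufficiently large. Without stationarity, the uncorrected within estimator is minimax with the exact constant if $\limsup p/T<1$, and the minimax error is infinite if $\liminf p/T>1$. With stationarity, $92.4\%$ of that error remains when $p=o(T)$, and consistent estimation is possible if and only if $p=o(T^{3/2})$.
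\end{abstract}

\newpage

\section{Introduction}

We study how far the theory of \citet{BBGS}, henceforth BBGS, can be improved for regressions with fixed effects. Their conditions are unusually mild. Regressors need only be uncorrelated with the current error, stationarity is not required, and mixing is imposed on one scalar series at a time. For pooled regressions, these conditions give rates governed by the sample size $NT$. For fixed effects, the oracle inequality of BBGS is informative only when $T/N\to\infty$, and debiased inference is not developed. In low dimensions, a restriction of this kind reflects the bias of \citet{Nickell}, which is routinely corrected. One might therefore expect that a corrected estimator recovers the pooled theory. We show that no estimator does.

\smallskip

First, we construct two stationary distributed lag models that cannot be told apart once unrestricted fixed effects are added, although $s$ of their slopes differ by $1/T$. Every series restricted by BBGS is exactly i.i.d.\ in both models. Thus no assumption on their mixing rates or on the order of their moments permits uniform $\sqrt{NT}$-estimation when $N/T\to\infty$. Second, we prove an oracle inequality for the fixed effects sparse-group LASSO (sg-LASSO) with no restriction on $N/T$. When $p$ lies in a polynomial range, $s\leq\sqrt p$, and $s$ is a small fraction of both $T$ and $\sqrt{NT/\log p}$, the two results give the minimax squared error
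\[
\frac{s\log p}{NT}+\frac{s}{T^2}.
\]
Third, we find exact constants and the largest estimable dimension in a benchmark class of serially independent variables, for mixing exponents $1<a<3/2$ and large $N$ and $T$. Without stationarity, the minimax error is asymptotic to $\sqrt p/(T-p)$ while $p/T$ stays below one, and it is infinite once $p$ slightly exceeds $T$. With stationarity, it is asymptotic to $0.9243\ldots\times\sqrt p/T$ for $p=o(T)$, and of order $p/T^{3/2}$ for $T\leq p\leq T^{3/2}$. The numerical constant comes from an extremal problem of \citet{HB}. The last rate requires a new estimator, since the within estimator already fails at $p\asymp T^{4/3}$.

\smallskip

This work is connected with the literature on bias correction in long panels; see \citet{HK}, \citet{GK}, \citet{DJ}, and \citet{CPY}, among others. Those papers remove the $1/T$ term by using a dynamic model, weak exogeneity, or joint mixing of errors and regressors. In high dimensions, \citet{KT} use weak sparsity of the fixed effects and \citet{CFHW} use sequential exogeneity, while \citet{GLPY} and \citet{BBGS26} extend panel LASSO upper bounds to cross-sectional dependence and factor structures. The closest negative result known to us is due to \citet{MSJ}. They allow arbitrary dependence within entities and show that, with fixed effects, contemporaneous exogeneity leaves no identifying variation for correctly centered internal instrument estimators. Under the mixing conditions of BBGS, the slopes are estimable as $T$ grows, so the question becomes quantitative. We are not aware of earlier results that give (1) a bound for all estimators under these conditions, (2) its sharp constant, or (3) the limits on the dimension that no cross-section can overcome.

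\smallskip

Section~\ref{sec:model} describes the model. Section~\ref{sec:lower} contains the i.i.d.\ examples and the oracle inequality. Section~\ref{sec:sharp} gives the constants and the thresholds, and Section~\ref{sec:conclusion} lists what is left open. Proofs are collected in the Appendix.

\paragraph{Notation:} We write $[p]=\{1,\dots,p\}$, $|\cdot|_q$ for the $\ell_q$ norm of a vector, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. The operator, Frobenius, and nuclear norms of a matrix are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The vector $\iota\in\R^T$ consists of ones, $M=I_T-\iota\iota^\top/T$, and a bar denotes an average over $t\in[T]$. A random sign is uniform on $\{-1,1\}$. For a periodic function $f(\omega)=\sum_kf_ke^{-\ii k\omega}$, put $\langle f\rangle=(2\pi)^{-1}\int_{-\pi}^\pi f$. Spectral densities are scaled so that standard white noise has density one. The Fourier transform on $\R$ is $\widehat F(\omega)=\int F(t)e^{-\ii\omega t}\dx t$. Positive constants $c,C$ may change from line to line and never depend on $N,T,p,s$. The symbols $\lesssim$ and $\asymp$ hide such constants.

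\section{High-dimensional panels with fixed effects}\label{sec:model}

We observe $(y_{i,t},x_{i,t})\in\R\times\R^p$ for $i\in[N]$ and $t\in[T]$, with $T\geq2$, where
\[
y_{i,t}=\alpha_i+x_{i,t}^\top\beta+u_{i,t},\qquad \E[u_{i,t}z_{i,t}]=0,\qquad z_{i,t}=(1,x_{i,t}^\top)^\top .
\]
The fixed effects $\alpha\in\R^N$ are non-random and unrestricted, and $\beta$ has at most $s\geq1$ non-zero entries. Stacking over time gives $\mathbf{y}_i=\alpha_i\iota+X_i\beta+\bu_i$. The fixed effects sg-LASSO $(\hat\alpha,\hat\beta)$ minimizes
\[
\frac{1}{NT}\sum_{i=1}^N|\mathbf{y}_i-a_i\iota-X_ib|_2^2+2\lambda\Omega(b),\qquad \Omega(b)=\gamma|b|_1+(1-\gamma)\sum_{G\in\mathcal G}|b_G|_2,
\]
where $\gamma\in[0,1]$ and $\mathcal G$ partitions $[p]$ into groups of size at most a constant $L$.

\subsection{Coordinatewise mixing}

For a scalar process $(\zeta_t)_{t\in\Z}$ with past $\mathcal M_t=\sigma(\zeta_t,\zeta_{t-1},\dots)$, the coefficients of \citet{DP} are
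\[
\tau_k=\sup_{j\geq1}\frac1j\sup_{t+k\leq t_1<\dots<t_j}\Big\|\sup_f\big|\E[f(\zeta_{t_1},\dots,\zeta_{t_j})|\mathcal M_t]-\E f(\zeta_{t_1},\dots,\zeta_{t_j})\big|\Big\|_1,
\]
where $f$ ranges over functions that are $1$-Lipschitz for the $\ell_1$ norm. The first condition is Assumption 3.1 of BBGS.

\begin{assumption}[Data]\label{as:data}
Entities are independent. For some $K\geq1$ and all $i,j,l$: (i) the scalar process $(u_{i,t}z_{i,t,j})_{t\in\Z}$ has $L_q$ norms at most $K$ and $\tau_k\leq Kk^{-a}$, where $q>2$ and $a>(q-1)/(q-2)$; (ii) the same holds for $(z_{i,t,j}z_{i,t,l})_{t\in\Z}$ with exponents $\tilde q>2$ and $\tilde a>(\tilde q-1)/(\tilde q-2)$.
\end{assumption}

Mixing is not required of any vector. This suits regressions with many lags: if $x_{i,t}$ contains $m$ lags of a series, then it shares a coordinate with $x_{i,t+m-1}$, so it cannot mix uniformly in $m$.

\begin{assumption}[Covariance matrix]\label{as:cov}
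With $\mu_i=\E\bar x_i$, all eigenvalues of
$\Sigma=\frac1{NT}\sum_{i,t}\E[x_{i,t}x_{i,t}^\top]-\frac1N\sum_i\mu_i\mu_i^\top$
are at least a constant $\gamma_{\min}>0$.
\end{assumption}

The matrix $\Sigma$ is a Schur complement of the matrix that BBGS use for fixed effects, so their eigenvalue condition implies Assumption~\ref{as:cov}. In all our examples, both matrices are identities.

\subsection{Benchmark classes}

Lower bounds are stronger when the class is smaller. For $a>1$, let $\cW(a)$ consist of the panels whose entities are i.i.d.\ copies of a process $(u_t,x_t)_{t\in\Z}$ such that
\begin{enumerate}
\item[(W1)] each of the $p+1$ coordinates is an i.i.d.\ sequence of $N(0,1)$ variables or of random signs;
\item[(W2)] the vector $(u_t,x_t)$ has identity covariance matrix for every $t$;
\item[(W3)] the product of any two coordinates has $\tau_k\leq k^{-a}$ for all $k\geq1$.
\end{enumerate}
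In $\cW(\infty)$, each product must be an i.i.d.\ sequence. Let $\cS(a)\subset\cW(a)$ be the subclass in which $(u_t,x_t)_{t\in\Z}$ is strictly stationary. All these panels satisfy Assumptions~\ref{as:data} and \ref{as:cov} for sufficiently large $q$, $\tilde q$, and $K$.

\smallskip

We measure the accuracy attainable on a class $\mathcal P$ by the minimax error
\[
\cR_s(\mathcal P)=\inf\Big\{\rho:\ \sup_{P,\alpha,\beta}\Pr(|\tilde\beta-\beta|_2>\rho)\leq1/4\ \text{ for some estimator }\tilde\beta\Big\},
\]
where $P\in\mathcal P$, $\alpha\in\R^N$, and $\beta$ has at most $s$ non-zero entries. Thus $\cR_p$ imposes no sparsity. Two pairs $(P,\beta)$ and $(P',\beta')$ with i.i.d.\ entities are called \emph{equivalent} if they give the same distribution to $(X_i,M\mathbf{y}_i)$.

\section{Lower bounds and oracle inequalities}\label{sec:lower}

\subsection{Serially independent data}

Our first result shows that an error of the order of the Nickell bias persists when every mixing coefficient in Assumption~\ref{as:data} is zero.

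\begin{theorem}\label{thm:iid}
Let $1\leq s\leq p$, and let $\beta^*$ have its first $s$ entries equal to $1/T$ and the others equal to zero. There exist $P_0,P_1\in\cS(\infty)$ such that $(P_0,0)$ and $(P_1,\beta^*)$ are equivalent. Under $P_0$, the error is independent of its own past and of current and past regressors. Consequently, for every $N$,
\[
\cR_s(\cS(\infty))\geq\frac{\sqrt s}{2T}.
\]
Moreover, if a test rejects with probability at most $\pi_0$ under $(P_0,0)$ for all $\alpha$, then the infimum over $\alpha$ of its power against $(P_1,\beta^*)$ is at most $\pi_0$.
\end{theorem}

The relevant regressors in the example are $s$ lags of one series, and under $P_0$ that series does not Granger cause the outcome. Hence a fixed effects analogue of the $\sqrt{NT}$-inference in Theorem 4.1 of BBGS cannot hold uniformly over $\cS(\infty)$ when $N/T\to\infty$, even for $p=1$. The distributions $P_0$ and $P_1$ depend on $T$, as is usual for minimax bounds. There is no conflict with the theory of bias correction, whose assumptions control $\Cov(x_t,u_{t'})$ at distant dates. Assumption~\ref{as:data} allows these covariances to be individually small and yet to add up.

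\smallskip

The next result shows that the panel length also caps the sparsity.

\begin{theorem}\label{thm:wall}
If there is a prime $n$ with $T<n\leq\min(p,2s)$, then $\cR_s(\cW(\infty))=\infty$ for every $N$.
\end{theorem}

By the prime number theorem, this applies whenever $\min(p,2s)\geq(1+\epsilon)T$ for a fixed $\epsilon>0$ and $T$ is large.

\subsection{Fixed effects sg-LASSO}

We now show that these bounds have the right order. Let $\kappa=((a+1)q-1)/(a+q-1)$, and define $\tilde\kappa$ in the same way from $(\tilde a,\tilde q)$. For $\delta\in(0,1)$, put
\[
\lambda_0=\Big(\frac{p}{\delta(NT)^{\kappa-1}}\Big)^{1/\kappa}\vee\sqrt{\frac{\log(2p/\delta)}{NT}},\qquad
\lambda_1=\Big(\frac{p^2}{\delta(NT)^{\tilde\kappa-1}}\Big)^{1/\tilde\kappa}\vee\sqrt{\frac{\log(2p/\delta)}{NT}}.
\]
Here $\lambda_0$ is the order of the penalty that BBGS use for pooled regressions.

\begin{theorem}\label{thm:oracle}
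Under Assumptions~\ref{as:data} and \ref{as:cov}, there are constants $c,C$, not depending on $\delta$, with the following property. If
\[
s(T^{-1}+\lambda_1)\leq c\qquad\text{and}\qquad\lambda=C\bigg(\lambda_0+\sqrt{\frac{T^{-1}+\lambda_1}{\delta T}}\bigg),
\]
then with probability at least $1-\delta$ we have $|\hat\beta-\beta|_2\lesssim\sqrt s\lambda$, $|\hat\beta-\beta|_1\lesssim s\lambda$, and
\[
\frac1{NT}\sum_{i=1}^N|(\hat\alpha_i-\alpha_i)\iota+X_i(\hat\beta-\beta)|_2^2\lesssim s\lambda_0^2+\frac1{\delta T}.
\]
\end{theorem}

The prediction error is the pooled rate plus $1/T$, which is the cost of estimating $N$ unrestricted means. For comparison, in the absence of an approximation error, Theorem 3.2 of BBGS gives a bound of order at least $(s\vee N)\lambda_0^2$. Its failure probability contains the term $e^{-cNT/(s\vee N)^2}$, which vanishes only if $T/N\to\infty$. Theorem~\ref{thm:oracle} replaces that requirement by $s\leq cT$, and Theorem~\ref{thm:wall} shows that a condition of this order is necessary for estimating $\beta$.

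\begin{corollary}\label{cor:rate}
Let $\mathcal P\supset\cS(\infty)$ be a class of panels satisfying Assumptions~\ref{as:data} and \ref{as:cov} with common constants. Suppose that $2\leq p\leq(NT)^{\kappa/2-1}$, $p^2\leq(NT)^{\tilde\kappa/2-1}$, $s\leq\sqrt p$, and $s\leq c\min(T,\sqrt{NT/\log p})$ for a small constant $c$. Then
\[
\cR_s(\mathcal P)^2\asymp\frac{s\log p}{NT}+\frac s{T^2},
\]
and the sg-LASSO with a penalty $\lambda\asymp\sqrt{\log p/(NT)}+1/T$ attains this rate.
\end{corollary}

In this range, additional entities stop improving the rate once $N$ exceeds $T\log p$.

\section{Sharp constants and dimension thresholds}\label{sec:sharp}

In this section we drop sparsity and consider wide panels. For a symmetric $T\times T$ matrix $W$ with $W\iota=0$, put
\[
\hat\beta_W=\Big(\sum_{i=1}^NX_i^\top WX_i\Big)^{-1}\sum_{i=1}^NX_i^\top W\mathbf{y}_i ,
\]
with $\hat\beta_W=0$ if the inverse does not exist. The within estimator corresponds to $W=M/T$.

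\subsection{Fewer regressors than periods}

Let $\mathcal C$ be the best constant in the inequality $|f(0)|\leq\mathcal C\int_\R|f|$ for integrable entire functions of exponential type at most $\pi$. \citet{HB} showed that $0.5409288219<\mathcal C<0.5409288220$; see also \citet{BORS}. Put
\[
\hb=\frac1{2\mathcal C}=0.9243\ldots
\]

\begin{theorem}\label{thm:const}
Let $1<a<3/2$, $T\to\infty$, and $N/T\to\infty$.
\begin{enumerate}
\item[(i)] If $\limsup p/T<1$, then $\cR_p(\cW(a))=(1+o(1))\sqrt p/(T-p)$, and the within estimator attains this error.
\item[(ii)] If $p/T\to0$, then $\cR_p(\cS(a))=(\hb+o(1))\sqrt p/T$.
\end{enumerate}
The upper bounds hold for every $a\in(1,\infty]$, and the lower bounds hold for every $N$.
\end{theorem}

Without stationarity, no correction improves the worst case of the within estimator to first order. With stationarity and $p=o(T)$, the best possible improvement is about $7.6\%$. It is approached by a weighted combination of the difference regressions of \citet{GH}. Theorem~\ref{thm:iid} shows that, for $p=o(T)$, faster mixing can reduce either error by at most a factor of two.

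\subsection{More regressors than periods}

Stationarity matters much more when $p\geq T$. Let $\ell\in\R^T$ be the unit vector with $\ell_t$ proportional to $t-(T+1)/2$, and put
\begin{equation}\label{eq:trend}
W=\frac MT+\nu\,\ell\ell^\top,\qquad\nu=\frac{(p\vee T)^2}{T^3}.
\end{equation}

\begin{theorem}\label{thm:stat}
Let $1<a<3/2$. There are constants $c,C,T_0$, depending only on $a$, such that the following holds for $T\geq T_0$.
\begin{enumerate}
\item[(i)] For all $p\geq T$ and all $N$, we have $\cR_p(\cS(a))\geq cp/T^{3/2}$.
\item[(ii)] If $p\leq T^{3/2}$ and $N\geq Cp^2$, then $\cR_p(\cS(a))\leq C(p\vee T)/T^{3/2}$, and $\hat\beta_W$ with the weights in equation~(\ref{eq:trend}) attains this bound. This part holds for every $a\in(1,\infty]$.
\item[(iii)] If $T\leq p\leq T^{3/2}$, then for some distribution in $\cS(a)$ the error of the within estimator converges, as $N\to\infty$, to a vector of length at least $cp^{3/2}/T^2-p^{-1/2}$.
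\end{enumerate}
\end{theorem}

Thus, for $1<a<3/2$, $T\to\infty$, and $N\geq Cp^2$, the minimax error on $\cS(a)$ vanishes if and only if $p=o(T^{3/2})$. The difficulty is that a combination of $p$ white noises can move so slowly that demeaning nearly erases it. Under stationarity, such a combination still has a small linear trend over the sample. The weights in equation~(\ref{eq:trend}) amplify this trend.

\section{Conclusions}\label{sec:conclusion}

Coordinatewise mixing and contemporaneous exogeneity suffice for the pooled theory of BBGS. With unrestricted fixed effects, the same conditions leave a worst-case error of order at least $\sqrt s/T$ and restrict the sparsity to order $T$, whatever the size of the cross-section. In the range of Corollary~\ref{cor:rate}, the sg-LASSO is rate optimal once $1/T$ is added to its penalty.

\smallskip

The lower bounds of Section~\ref{sec:lower} hold for all mixing rates, but those of Section~\ref{sec:sharp} are proved only for $a<3/2$. For faster mixing, we determine the constants only within a factor of two when $p=o(T)$, and we locate the stationary threshold only between $T^{3/2}$ and $T^2$.

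\clearpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\LARGE\textbf{APPENDIX}}\end{center}

\section{Proofs}

We start with a version of Le Cam's two-point argument.

\begin{lemma}\label{lem:two}
If $P,P'\in\mathcal P$, the vectors $\beta,\beta'$ are $s$-sparse, and $(P,\beta)$ is equivalent to $(P',\beta')$, then $\cR_s(\mathcal P)\geq|\beta-\beta'|_2/2$ for every $N$. For any test, the infimum over $\alpha$ of the rejection probability under one pair is at most its supremum under the other.
\end{lemma}

\begin{proof}
Draw the $\alpha_i$ independently from $N(0,v^2)$. The data of entity $i$ amount to $(X_i,M\mathbf{y}_i,\bar y_i)$, where $\bar y_i=\alpha_i+\bar x_i^\top\beta+\bar u_i$. Replacing $\bar y_i$ by $\alpha_i$ changes this distribution by at most $\E|\bar x_i^\top\beta+\bar u_i|/v$ in total variation. After the replacement, the two pairs give the same distribution. Hence the distance between the two laws of the whole sample tends to zero as $v\to\infty$, which proves the claim about tests. If $\rho<|\beta-\beta'|_2/2$, the events $\{|\tilde\beta-\beta|_2\leq\rho\}$ and $\{|\tilde\beta-\beta'|_2\leq\rho\}$ are disjoint. For large $v$, they cannot both have probability at least $3/4$ under their respective laws.
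\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
We may take $p=s$, since further regressors can be filled with independent random signs. Let $(\xi_t)_{t\in\Z}$ be i.i.d.\ random signs and $x_t=(\xi_t,\dots,\xi_{t-s+1})^\top$. Each product of two distinct regressors is an i.i.d.\ sequence, because its newer factor is independent of all earlier signs.

\emph{Step 1: two Gaussian white noises.} The construction is inspired by the reversibility of queues in \citet{Burke}. Let $\phi$ be the $N(0,\sigma^2)$ density with $\sigma=3/2$. The function $\min\{\phi(v-1),\phi(v+1)\}$ has integral $\Pr(|N(0,1)|>2/3)=0.504\ldots>1/2$. Normalizing it gives a density $f$ with $f(v)\leq2\phi(v\pm1)$. For $b\in\{-1,1\}$, define the probability densities
\[
f_{-b,b}(v)=f(v),\qquad f_{b,b}(v)=2\phi(v+b)-f(v+2b).
\]
Given $\xi$, draw the $\eta_t$ independently with densities $f_{\xi_{t-s},\xi_t}$, and put
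\[
d_t^0=\eta_t+\xi_t,\qquad d_t^1=\eta_t+\xi_{t-s}.
\]
Condition on $(\xi_r)_{r>t-s}$ and $(\eta_r)_{r>t}$, and write $b=\xi_t$. The sign $\xi_{t-s}$ remains uniform, so $d_t^1$ has conditional density
\[
\tfrac12f_{b,b}(v-b)+\tfrac12f(v+b)=\phi(v).
\]
Since $f_{1,-1}=f_{-1,1}$, the same calculation shows that $d_t^0$ has density $\phi$ given $(\xi_r,\eta_r)_{r<t}$. Define $\cF_t^0=\sigma(x_r,d_r^0:r\leq t)$ and $\cF_t^1=\sigma(x_r,d_{r+1}^1:r\geq t)$. Iterating the last two statements shows that $d^0$ and $d^1$ are i.i.d.\ $N(0,\sigma^2)$ sequences, and
\begin{equation}\label{eq:burke}
(d_r^0)_{r>t}\text{ is independent of }\cF_t^0,\qquad(d_r^1)_{r\leq t}\text{ is independent of }\cF_t^1.
\end{equation}
Moreover,
\begin{equation}\label{eq:diff}
d_t^0-d_t^1=\xi_t-\xi_{t-s}=T(x_t-x_{t-1})^\top\beta^*.
\end{equation}

\emph{Step 2: the errors.} By the Carath\'eodory--Schur theorem, any $n$ numbers are the first Taylor coefficients of an analytic function on the unit disc whose supremum norm equals the norm of their lower triangular Toeplitz matrix; see \citet{FF}, Chapter I. The $n\times n$ lower triangular matrix of ones has norm $\{2\sin(\pi/(4n+2))\}^{-1}\leq(2n+1)/3$. Taking $n=T-1$, we obtain $\psi(z)=\sum_{k\geq0}\psi_kz^k$ with
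\[
\psi_0=\dots=\psi_{T-2}=1/T,\qquad\sup_{|z|<1}|\psi(z)|\leq2/3=1/\sigma .
\]
Averaging $\psi(z)$ with $\overline{\psi(\bar z)}$ makes the coefficients real. Let $(e_t)$ be a centered stationary Gaussian process, independent of $(\xi,\eta)$, with spectral density $1-\sigma^2|\psi(e^{\ii\omega})|^2$. Put
\[
u_t^0=e_t-\sum_{k\geq0}\psi_kd^0_{t+1+k},\qquad u_t^1=e_t+\sum_{k\geq0}\psi_kd^1_{t-k}.
\]
Each of these processes is Gaussian with spectral density one, hence i.i.d.\ $N(0,1)$. Let $P_0$ and $P_1$ be the laws of $(u^0,x)$ and $(u^1,x)$. Both are stationary.

\emph{Step 3: the products.} Fix $t$. For $r\leq t$, write $u_r^0=A_r+B_r$, where $B_r$ collects the terms in $d^0_{r+1},\dots,d_t^0$. Then $B_r$ is $\cF_t^0$-measurable, and by (\ref{eq:burke}) the Gaussian family $(A_r)_{r\leq t}$ is independent of $\cF_t^0$. Also $A_t=u_t^0$, and $\Cov(A_t,A_r)=\Cov(u_t^0,u_r^0)=0$ for $r<t$. Therefore $u_t^0$ is independent of $\cF_t^0\vee\sigma(u_r^0:r<t)$. Since $x_{t,j}=\pm1$, the product $u_t^0x_{t,j}$ is $N(0,1)$ given its past. So this product is an i.i.d.\ centered sequence. The same argument with time reversed shows that $u_t^1$ is independent of $\cF_t^1\vee\sigma(u_r^1:r>t)$, so $u_t^1x_{t,j}$ is $N(0,1)$ given its future. Thus $P_0,P_1\in\cS(\infty)$.

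\emph{Step 4: equivalence.} Let $\mathbf d^k=(d_2^k,\dots,d_T^k)^\top$ for $k=0,1$. Let $\Lambda$ have entries $\Lambda_{t,r}=T^{-1}1\{r\leq t\}$ for $t\in[T]$ and $2\leq r\leq T$. The vector $\mathbf d^1$ contributes $\Lambda\mathbf d^1$ to $\bu^1$, and $\mathbf d^0$ contributes $\Lambda\mathbf d^0-\iota T^{-1}\sum_{r=2}^Td_r^0$ to $\bu^0$. Hence
\[
M\bu^k=M\Lambda\mathbf d^k+\mathbf e^k,\qquad k=0,1.
\]
By (\ref{eq:burke}), $\mathbf e^0$ and $\mathbf e^1$ are centered Gaussian vectors, independent of $\cF_T^0$ and $\cF_1^1$ respectively. Since $\bu^k\sim N(0,I_T)$, both have covariance $M-\sigma^2M\Lambda\Lambda^\top M$. By (\ref{eq:diff}), the triple $(X,\mathbf d^0,\mathbf d^1)$ is measurable for each of the two $\sigma$-fields, and $M\Lambda(\mathbf d^0-\mathbf d^1)=MX\beta^*$. Therefore
\[
\big(X,M(X\beta^*+\bu^1)\big)=(X,M\Lambda\mathbf d^0+\mathbf e^1)=_d(X,M\Lambda\mathbf d^0+\mathbf e^0)=(X,M\bu^0).
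\]
The remaining claims follow from Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wall}]
Take independent random signs $\xi_0,\dots,\xi_{n-1}$, and put $x_{t,j}=\xi_{(t-j)\bmod n}$ for $t\in[T]$ and $j\in[n]$. Let all other $x_{t,j}$ and all $u_t$ be further independent random signs. Conditions (W1) and (W2) hold. For distinct $j,l\in[n]$, the pairs $\{t-j,t-l\}$ with $t\in\Z/n\Z$ form a single cycle, because $n$ is an odd prime. The $T<n$ pairs with $t\in[T]$ therefore form a forest. Products of independent signs along the edges of a forest are independent, so the law belongs to $\cW(\infty)$.

Split $[n]$ into sets $J_1,J_2$ of size at most $s$, and let $\beta=b1_{J_1}$ and $\beta'=-b1_{J_2}$. Then $x_t^\top(\beta-\beta')=b\sum_r\xi_r$ is constant over $t\in[T]$, so $MX\beta=MX\beta'$. Apply Lemma~\ref{lem:two} and let $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
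Put $v_i=\bar x_i-\mu_i$, $V=\max_jN^{-1}\sum_iv_{i,j}^2$, and $U=N^{-1}\sum_i\bar u_i^2$. By (\ref{eq:var}) and Markov's inequality, $U\lesssim1/(\delta T)$ with probability at least $1-\delta/3$.

To bound $V$, fix $j$ and let $D_i=T^{-1}\sum_t(x_{i,t,j}^2-\E x_{i,t,j}^2)$. Jensen's inequality gives $\bar x_{i,j}^2\leq K+|D_i|$, and $|\mu_{i,j}|\leq K$, so $v_{i,j}^2\leq4K^2+2|D_i|$. Considering separately the cases $v_{i,j}^2\leq8K^2$ and $v_{i,j}^2>8K^2$, we can write
\[
v_{i,j}^2=a_iv_{i,j}+b_iD_i,\qquad|a_i|\leq3K,\quad|b_i|\leq4.
\]
Let $S=\sum_iv_{i,j}^2$, so that $\E S\lesssim N/T$ by (\ref{eq:var}). Let $S'$ be an independent copy of $S$, and let $\varepsilon_i$ be independent random signs. For $w>0$,
\[
\begin{aligned}
\Pr(S>2\E S+4w)&\leq2\Pr(S-S'>4w)\leq4\Pr\Big(\Big|\sum_i\varepsilon_iv_{i,j}^2\Big|>2w\Big)\\
&\leq8\Pr\Big(3K\Big|\sum_i\varepsilon_iv_{i,j}\Big|>w\Big)+8\Pr\Big(4\Big|\sum_i\varepsilon_iD_i\Big|>w\Big).
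\end{aligned}
\]
The last line uses, conditionally on the data, the contraction inequality $\Pr(|\sum c_i\varepsilon_iy_i|>w)\leq2\Pr(|\sum\varepsilon_iy_i|>w)$ for $|c_i|\leq1$; see \citet{LT}, Theorem 4.4. Given the signs, both sums are covered by (\ref{eq:fn}). Taking $w=CN\lambda_1$ and a union bound over $j$, we get $V\lesssim T^{-1}+\lambda_1$ with probability at least $1-\delta/3$.

Let $Q_N=(NT)^{-1}\sum_iX_i^\top MX_i$ and $r_N=(NT)^{-1}\sum_iX_i^\top M\bu_i$. Then
\[
\begin{aligned}
r_N&=\frac1{NT}\sum_{i,t}x_{i,t}u_{i,t}-\frac1{NT}\sum_{i,t}\mu_iu_{i,t}-\frac1N\sum_iv_i\bar u_i,\\
Q_N-\Sigma&=\frac1{NT}\sum_{i,t}(x_{i,t}x_{i,t}^\top-\E x_{i,t}x_{i,t}^\top)-\frac1N\sum_i(\mu_iv_i^\top+v_i\mu_i^\top)-\frac1N\sum_iv_iv_i^\top .
\end{aligned}
\]
Apply the Cauchy--Schwarz inequality to the last sum in each line, and (\ref{eq:fn}) to each of the other terms. With probability at least $1-\delta$, the bounds on $U$ and $V$ hold together with
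\[
|r_N|_\infty\lesssim\lambda_0+\sqrt{UV},\qquad\max_{j,l}|(Q_N-\Sigma)_{j,l}|\lesssim T^{-1}+\lambda_1 .
\]

The rest follows the argument of \citet{BRT}. We have $|b|_1/\sqrt L\leq\Omega(b)\leq|b|_1$, so $2|r_N^\top b|\leq\lambda\Omega(b)$ for all $b$ if the constant in $\lambda$ is large. Let $J$ be the union of the groups that meet the support of $\beta$, and let $\Delta=\hat\beta-\beta$. After minimizing over the intercepts, the optimality of $\hat\beta$ gives
\[
0\leq\Delta^\top Q_N\Delta\leq2r_N^\top\Delta+2\lambda\{\Omega(\beta)-\Omega(\hat\beta)\}\leq3\lambda\Omega(\Delta_J)-\lambda\Omega(\Delta_{J^c}).
\]
Since $|J|\leq Ls$, it follows that $|\Delta|_1\leq4L\sqrt s|\Delta|_2$. Hence, for small $c$,
\[
\frac{\gamma_{\min}}2|\Delta|_2^2\leq\{\gamma_{\min}-Cs(T^{-1}+\lambda_1)\}|\Delta|_2^2\leq\Delta^\top Q_N\Delta\leq3\lambda\sqrt{Ls}|\Delta|_2 .
\]
This gives the two estimation bounds and $\Delta^\top Q_N\Delta\lesssim s\lambda^2$. Finally, $(\hat\alpha_i-\alpha_i)\iota+X_i\Delta=MX_i\Delta+\bar u_i\iota$, so the prediction error equals $\Delta^\top Q_N\Delta+U$. The sparsity condition gives $s\lambda^2\lesssim s\lambda_0^2+1/(\delta T)$.
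\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
With $\delta=1/4$, the conditions on $p$ give $\lambda_0\asymp\lambda_1\asymp\sqrt{\log p/(NT)}$, and Theorem~\ref{thm:oracle} yields the upper bound. The lower bound $s/T^2$ is Theorem~\ref{thm:iid}. The other term is the classical bound for sparse regression; see \citet{RWY}. Indeed, take $\alpha=0$, independent random signs as regressors, and independent $N(0,1)$ errors. The Kullback--Leibler divergence between two slopes is then $NT|\beta-\beta'|_2^2/2$. Since $s\leq\sqrt p$, there are at least $p^{cs}$ binary $s$-sparse vectors at mutual Hamming distance at least $cs$. Multiply them by a small multiple of $\sqrt{\log p/(NT)}$ and apply Fano's inequality, or the two-point bound if $p$ is bounded.
\end{proof}

The proofs for Section~\ref{sec:sharp} use two more lemmas. The first gives the upper bounds.

\begin{lemma}\label{lem:wls}
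Let $W=\mathrm{diag}(w)+W_0$ be symmetric with $W\iota=0$, and put $\varsigma^2=|w|_2^2+\|W_0\|_*^2$. Consider a law in $\cW(a)$ with $a>1$, and let $Q=\E X^\top WX$ and $r=\E X^\top W\bu$. Suppose that the eigenvalues of $Q$ are at least $c_0>0$. For every $\delta\in(0,1)$, there is $C=C(a,c_0,\delta)$ such that, if $N\geq Cp^2\varsigma^2$, then with probability at least $1-\delta$
\[
|\hat\beta_W-\beta-Q^{-1}r|_2\leq\frac{C\varsigma}{\sqrt N}\big(\sqrt p+p|Q^{-1}r|_2\big).
\]
\end{lemma}

\begin{proof}
Let $\mathbf v,\mathbf v'$ be columns of $(X,\bu)$. By (\ref{eq:var}), $\Var(\sum_tw_tv_tv_t')\lesssim|w|_2^2$. By (W1), $\E(b^\top\mathbf v)^4\leq3$ for unit vectors $b$, so the spectral decomposition of $W_0$ gives $\|\mathbf v^\top W_0\mathbf v'\|_2\leq\sqrt3\|W_0\|_*$. The sample averages $Q_N$ and $r_N$ therefore satisfy $\E\|Q_N-Q\|_F^2\lesssim p^2\varsigma^2/N$ and $\E|r_N-r|_2^2\lesssim p\varsigma^2/N$. Conclude by Markov's inequality and the identity
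$\hat\beta_W-\beta-Q^{-1}r=Q_N^{-1}\{r_N-r-(Q_N-Q)Q^{-1}r\}$.
\end{proof}

The second gives the lower bounds. Write $e=(1,\dots,1)^\top/\sqrt p\in\R^p$.

\begin{lemma}\label{lem:gauss}
(i) Let $\mathcal P$ be $\cW(a)$ or $\cS(a)$. Suppose that, under some jointly Gaussian $P\in\mathcal P$, the vector $\Cov(x_{t'},x_t^\top\beta+u_t)$ is the same for all $t,t'\in[T]$. Then $\cR_p(\mathcal P)\geq|\beta|_2$.

(ii) Let $f,g$ be real even trigonometric polynomials with $f_0=1$, $g_0=0$, and $g^2\leq f\leq p$. There is a stationary Gaussian law $P_{f,g}$ satisfying (W1) and (W2), in which the cross-spectral density is $(f-1)/(p-1)$ for two distinct regressors and $g/\sqrt p$ for a regressor and the error. If $P_{f,g}\in\cS(a)$ and
\begin{equation}\label{eq:flat}
g_k=\Delta(1-f_k)\quad\text{for all }|k|<T,
\end{equation}
then $\cR_p(\cS(a))\geq\Delta$.
\end{lemma}

\begin{proof}
(i) The centered Gaussian vector $M(X\beta+\bu)$ is uncorrelated with $X$, hence independent of it. Changing its sign does not affect the joint law. So $(P,\beta)$ is equivalent to $(P',-\beta)$, where $P'\in\mathcal P$ is the law of $(-u,x)$. Apply Lemma~\ref{lem:two}.

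(ii) Give $x$ the spectral density matrix $fee^\top+\frac{p-f}{p-1}(I_p-ee^\top)$. If $p=1$, then $f=1$ and the second term is omitted. Give $u$ the spectral density one, and let the cross-spectral density of $x$ and $u$ be $ge$. The joint matrix is positive semidefinite because $g^2\leq f\leq p$. It has unit diagonal and the stated off-diagonal entries, and its average is the identity. For $\beta=\Delta e$, we have $\Cov(x_{t+k},x_t^\top\beta+u_t)=(\Delta f_k+g_k)e=\Delta e$ for $|k|<T$, so part (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
\emph{(i) Upper bound.} For $W=M/T$, we have $Q=I_p-\E\bar x\bar x^\top$, $r=-\E\bar x\bar u$, and $\varsigma^2\lesssim1/T$. Every time average has variance $1/T$. Hence $\|I_p-Q\|\leq\tr(I_p-Q)=p/T$ and $|r|_2\leq\sqrt p/T$, so $|Q^{-1}r|_2\leq\sqrt p/(T-p)$. Since $p<T$ and $N/T\to\infty$, the remainder in Lemma~\ref{lem:wls} is $o(\sqrt p/T)$.

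\emph{(i) Lower bound.} Fix $\epsilon\in(0,1)$, and put $n=\lceil(1+\epsilon)T\rceil$ and $\varrho=1/((1+\epsilon)n)$. Let $J_k$ be the $k\times k$ matrix of ones. Take $(u_t,x_t)_{t\in[T]}$ to be centered Gaussian with covariance
\[
I+\varrho(J_T-I_T)\otimes(J_{p+1}-I_{p+1}),
\]
and use independent $N(0,1)$ variables at all other dates. The eigenvalues are $1+\varrho(T-1)p$, $1-\varrho(T-1)$, $1-\varrho p$, and $1+\varrho$, which are positive. Any two coordinates, observed on $[T]$, are distributed as the first $T$ terms of a pair of length $n$ with cross-covariance matrix $\varrho(J_n-I_n)$. This matrix has norm at most $1/(1+\epsilon)$. Proposition~\ref{prop:mix}(i), with $m=l=T$, gives $\tau_k\leq C_\epsilon T^{-3/2}$ for their product, and $\tau_k=0$ for $k\geq T$. As $a<3/2$, the law belongs to $\cW(a)$ for large $T$.

If all entries of $\beta$ equal $b$, then $\Cov(x_{t',j},x_t^\top\beta+u_t)$ equals $b$ for $t=t'$ and $\varrho\{b(p-1)+1\}$ otherwise. These agree for $b=1/(\varrho^{-1}-p+1)$. Lemma~\ref{lem:gauss}(i) gives $\cR_p(\cW(a))\geq\sqrt p/(\varrho^{-1}-p+1)$. Let $T\to\infty$ and then $\epsilon\downarrow0$.

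\emph{(ii) Upper bound.} The Paley--Wiener theorem and the substitution $f(x)=\widehat F(\pi x)$ give
\begin{equation}\label{eq:hb}
\hb=\inf\Big\{\frac1{2\pi}\int|\widehat F|:\ F\in C_c^\infty(-1,1),\ \int F=1\Big\}.
\end{equation}
Restricting to smooth $F$ is harmless, since we can compress the support slightly and convolve with a smooth probability density. By symmetrization, we may also take $F$ real and even. Fix such an $F$ with $(2\pi)^{-1}\int|\widehat F|\leq\hb+\epsilon$, and define $W$ by
\[
\mathbf v^\top W\mathbf v=\sum_{k=1}^{T-1}\frac{F(k/T)}{T(T-k)}\sum_{t=1}^{T-k}(v_{t+k}-v_t)^2 .
\]
Its diagonal entries are $O(1/T)$ and its other entries are $O(1/T^2)$. Since $\|W_0\|_*\leq\sqrt T\|W_0\|_F$, we have $\varsigma^2\lesssim1/T$. By Poisson summation,
\[
\phi(\omega):=\frac1T\sum_kF(k/T)e^{-\ii k\omega}=\sum_{n\in\Z}\widehat F(T(\omega+2\pi n)),
\]
so $\phi(0)\to1$ and $\langle|\phi|\rangle\leq(\hb+\epsilon)/T$. In $\cS(a)$, any two coordinates $v,v'$ have a cross-spectral density $h$ with $|h|\leq1$, because each is white noise. Also $\E\mathbf v^\top W\mathbf v'=\langle(\phi(0)-\phi)h\rangle$. By (W2), all entries of $Q-\phi(0)I_p$ and of $r$ are therefore at most $(\hb+\epsilon)/T$ in absolute value. As $p/T\to0$, we get $|Q^{-1}r|_2\leq(\hb+\epsilon+o(1))\sqrt p/T$, and Lemma~\ref{lem:wls} applies as before.

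\emph{(ii) Lower bound.} We use the duality between linear estimators and indistinguishable pairs that is familiar from optimal recovery; see \citet{Donoho}. Fix $b\in(0,\hb)$. We first find a real even $H\in C_c^\infty(\R)$ with
\begin{equation}\label{eq:dual}
H=b\ \text{ on }[-1,1],\qquad\sup|\widehat H|<1.
\end{equation}
Let $\epsilon\in(0,1)$. By (\ref{eq:hb}) and dilation, $|\int F|\leq(1+\epsilon)\hb^{-1}(2\pi)^{-1}\int|\widehat F|$ for all $F\in C_c^\infty(-1-\epsilon,1+\epsilon)$. The Hahn--Banach theorem gives a function $\Psi$ with $|\Psi|\leq(1+\epsilon)/\hb$ such that $\int F=(2\pi)^{-1}\int\widehat F\Psi$ for all these $F$. We may take $\Psi$ real and even. Let $\chi\in C_c^\infty(-\epsilon,\epsilon)$ be an even probability density. Choosing $F=\chi(\cdot+t)$ shows that the smooth function $H_1$ with $\widehat H_1=\Psi\widehat\chi$ equals one on $[-1,1]$. The smooth cutoff
\[
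V=(2R)^{-1}1_{[-R,R]}*1_{[-R-2,R+2]}*\chi
\]
also equals one on $[-1,1]$. By the Cauchy--Schwarz inequality and Plancherel's identity, $(2\pi)^{-1}\int|\widehat V|\leq\sqrt{1+2/R}$. Thus $H=bH_1V$ satisfies (\ref{eq:dual}) for small $\epsilon$ and large $R$.

Put $\varphi(\omega)=T^{-1}\sum_{k\neq0}H(k/T)e^{-\ii k\omega}$. By Poisson summation, there is $\theta<1$ such that $|\varphi|\leq\theta^2$ for large $T$. Also $\langle\varphi^2\rangle=O(1/T)$. Define
\[
h=\frac{\varphi^2-\langle\varphi^2\rangle}{\theta^2},\qquad f=1+(p-1)h,\qquad\Delta=\frac{b\sqrt p}T,\qquad g=\sqrt p\,\varphi-\Delta(f-1).
\]
Then $f_0=1$, $g_0=0$, and (\ref{eq:flat}) holds. Since $|h|\leq\theta^2$, we have $f\leq p$. Next, $g/\sqrt p=\varphi-\eta h$ with $\eta=b(p-1)/T\to0$, so $|g|/\sqrt p\leq(1+\eta)|\varphi|+O(1/T)$. For large $T$, this gives
\[
g^2\leq p\varphi^2/\theta^2+O(p/T^2),\qquad\text{while}\qquad f\geq p\varphi^2/\theta^2+1-\theta^2-O(p/T).
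\]
Hence $g^2\leq f$. The cross-spectral densities $h$ and $\varphi-\eta h$ have mean zero, degree $O(T)$, coefficients $O(1/T)$, and supremum norm at most $\theta$. By Proposition~\ref{prop:mix}(ii) with $m=T$, we have $P_{f,g}\in\cS(a)$ for large $T$. Lemma~\ref{lem:gauss}(ii) gives $\cR_p(\cS(a))\geq b\sqrt p/T$, and $b<\hb$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stat}]
\emph{(i)} Fix an even $A\in C_c^\infty(\R)$ with $A\geq0$, $\widehat A\geq0$, $A(0)=1$, and $\int A\leq1/4$. The normalized autocorrelation of a narrow bump function has these properties. Let $B(t)=(1-4|t|)_+^2$. Then $\widehat B(4v)=(v-\sin v)/v^3$, so $\widehat B(\omega)\asymp(1+\omega^2)^{-1}$. Let $f^A$ and $f^B$ be the trigonometric polynomials with coefficients $A(k/p)$ and $B(k/T)$. They are non-negative by Poisson summation. Summing their coefficients shows that $f^A\leq p/3$ and $f^B\leq T/3$ for large $T$. Put
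\[
\epsilon=(T/p)^2\leq1,\qquad f=(1-\epsilon)f^A+\epsilon f^B\leq p/3 .
\]
Fix an even $V\in C_c^\infty(\R)$ equal to one on $[-1,1]$, and define
\[
H(t)=V(t)\Big\{(1-\epsilon)\frac{1-A(\sqrt\epsilon\,t)}\epsilon+1\Big\}-B(t),\qquad g_k=\Delta\epsilon H(k/T).
\]
Then $f_0=1$, $g_0=0$, and (\ref{eq:flat}) holds. Since $A(0)=1$ and $A'(0)=0$, the function in braces and its first two derivatives are bounded on the support of $V$, uniformly in $\epsilon$. Hence $|H|\leq C$ and $|\widehat H|\leq C\widehat B$. Poisson summation gives $|g|\leq C\Delta\epsilon f^B$, so
\[
g^2\leq C\Delta^2\epsilon T\cdot\epsilon f^B\leq f\qquad\text{for}\qquad\Delta=\frac c{\sqrt{\epsilon T}}=\frac{cp}{T^{3/2}}
\]
with a small constant $c$. The polynomial $(f-1)/(p-1)$ has degree $O(p)$, coefficients $O(1/p)$, and supremum norm at most $1/2$. The polynomial $g/\sqrt p$ has degree $O(T)$, coefficients $O(\sqrt T/p^{3/2})=O(1/T)$, and supremum norm at most $1/\sqrt3$. Proposition~\ref{prop:mix}(ii), with $m=p$ and $m=T$ respectively, gives $P_{f,g}\in\cS(a)$. Now apply Lemma~\ref{lem:gauss}(ii).

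\emph{(ii)} Let $\bar p=p\vee T$. For a unit vector $b$, the process $b^\top x_t$ has a spectral density $f$ with $\langle f\rangle=1$. We also have $f\leq\bar p$, because the spectral density matrix of $x$ has trace $p$. With $D(\omega)=T^{-1}\sum_te^{\ii t\omega}$,
\[
b^\top Qb=\langle\Phi f\rangle,\qquad\Phi(\omega)=1-|D(\omega)|^2+\nu\Big|\sum_t\ell_te^{\ii t\omega}\Big|^2\geq0 .
\]
For $\pi/T\leq|\omega|\leq\pi$, we have $|D(\omega)|\leq\{T\sin(\pi/(2T))\}^{-1}\leq1/\sqrt2$. For $|\omega|\leq\pi/T$, write $t^*=t-(T+1)/2$. Then $|t^*\omega|\leq\pi/2$, and
\[
\Big|\sum_t\ell_te^{\ii t\omega}\Big|=\sum_t|\ell_t|\sin|t^*\omega|\geq\frac2\pi|\omega|\sum_t|\ell_tt^*|\geq cT^{3/2}|\omega| .
\]
Thus $\Phi\geq c$ for $1/\bar p\leq|\omega|\leq\pi$. The interval $|\omega|<1/\bar p$ contributes at most $1/\pi$ to $\langle f\rangle$. Hence the eigenvalues of $Q$ are bounded below by an absolute constant.

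Next, $r=-\E\bar x\bar u+\nu\E[(X^\top\ell)(\ell^\top\bu)]$. For any $b\in\R^p$, we have $\|b^\top\bar x\|_2\leq|b|_2$ and $\nu\|\ell^\top Xb\|_2^2\leq b^\top Qb$. Since $\nu\geq1/T$, the Cauchy--Schwarz inequality gives
\[
|b^\top r|\leq|b|_2/\sqrt T+\sqrt{\nu\,b^\top Qb}\lesssim\sqrt{\nu\,b^\top Qb}.
\]
Taking $b=Q^{-1}r$ yields $|Q^{-1}r|_2\lesssim\sqrt\nu$. Finally, $\varsigma^2\lesssim T^{-1}+\nu^2\lesssim\nu\leq1$. For $N\geq Cp^2$, Lemma~\ref{lem:wls} gives $|\hat\beta_W-\beta|_2\lesssim\sqrt\nu$ with probability at least $3/4$.

\emph{(iii)} With $\epsilon$ and $f^A$ as in (i), take $f=(1-\epsilon)f^A+\epsilon$ and $g=(1-f)/\sqrt p$. Then $1/p\leq\epsilon\leq f\leq p/3$, so $g^2\leq\max(1,f^2)/p\leq f$. Proposition~\ref{prop:mix}(ii) with $m=p$ applies to both cross-spectral densities, so $P_{f,g}\in\cS(a)$. For $W=M/T$, the matrix $Q$ is positive definite, and
\[
Qe=\varpi e,\qquad r=\frac{1-1/T-\varpi}{\sqrt p}\,e,\qquad\varpi=\frac1{T^2}\sum_{t,t'\in[T]}(1-f_{t-t'})\leq\frac{CT^2}{p^2}.
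\]
The error of the within estimator converges to $Q^{-1}r$, whose length is at least $cp^{3/2}/T^2-p^{-1/2}$.
\end{proof}

\section{Concentration and mixing inequalities}

We first record two known results. Let $\zeta_{i,t}$ be centered scalar variables, independent over $i$, with bounded $L_q$ norms and $\tau_k\lesssim k^{-a}$, where $q>2$ and $a>(q-1)/(q-2)$. The Fuk--Nagaev inequality in the Appendix of BBGS states that, for all $v>0$,
\begin{equation}\label{eq:fn}
\Pr\Big(\Big|\sum_{i=1}^N\sum_{t=1}^T\zeta_{i,t}\Big|>v\Big)\leq CNTv^{-\kappa}+4e^{-cv^2/(NT)}.
\end{equation}
Next, truncating $\zeta_{i,t}$ at a level $b$ gives $|\Cov(\zeta_{i,t},\zeta_{i,t+k})|\leq b\tau_k+Cb^{2-q}$. Optimizing over $b$ yields the summable bound $Ck^{-a(q-2)/(q-1)}$, so that
\begin{equation}\label{eq:var}
\Var\Big(\sum_tw_t\zeta_{i,t}\Big)\lesssim|w|_2^2\qquad\text{for all }w\in\R^T.
\end{equation}

The following result shows that the product of two Gaussian white noises can mix much faster than the pair itself: cross-covariances of order $1/m$ produce coefficients of order $m^{-3/2}$. The proof combines the second moment method for mixtures, see \citet{IS}, with a sequential coupling in the manner of \citet{Marton}.

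\begin{proposition}\label{prop:mix}
Fix $R\geq1$ and $\theta\in(0,1)$. For an integer $m\geq1$, let $(h_k)$ be a real even sequence with $h_0=0$, $|h_k|\leq R/m$, and $h_k=0$ for $|k|>Rm$. Let $(v_t)$ and $(v_t')$ be jointly Gaussian sequences, each i.i.d.\ $N(0,1)$, with $\Cov(v_t,v_{t'}')=h_{t-t'}$. Put $w_t=v_tv_t'$. The following holds with $C=C(R,\theta)$.
\begin{enumerate}
\item[(i)] Suppose that the index set is $[n]$ with $n\geq m$, and that $\Gamma=(h_{t-t'})_{t,t'\in[n]}$ satisfies $\|\Gamma\|\leq\theta$. For $l<n$, the sequence $(w_t)_{t\in[l]}$, extended to $\Z$ by independent variables, has $\tau_k\leq C\sqrt{n/(n-l)}\,m^{-3/2}$ for all $k\geq1$.
\item[(ii)] Suppose that the index set is $\Z$ and $\sup_\omega|\sum_kh_ke^{-\ii k\omega}|\leq\theta$. Then $\tau_k\leq Cm^{-3/2}1\{k\leq Rm\}$ for all $k\geq1$. In particular, if $a<3/2$ and $m\geq m_0(a,R,\theta)$, then $\tau_k\leq k^{-a}$ for all $k\geq1$.
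\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a determinant bound.} Let $\mathcal K$ be the Kullback--Leibler divergence of the law of $(w_1,\dots,w_n)$ from the product of its marginals. Since $h_0=0$, this product is the law of $w$ when $(v,v')\sim N(0,I_{2n})$. Multiplying each pair $(v_t,v_t')$ by an independent random sign $\varepsilon_t$ leaves $w$ unchanged. Given the signs, it replaces $\Gamma$ by $D\Gamma D$, where $D=\mathrm{diag}(\varepsilon)$. So $\mathcal K$ is at most the divergence of the resulting mixture from $N(0,I_{2n})$. By Jensen's inequality, that is at most the logarithm of the second moment of the mixture's likelihood ratio.

For symmetric $A_1,A_2$ of norm less than one, the likelihood ratios of $N(0,I+A_1)$ and $N(0,I+A_2)$ have inner product $\det(I-A_1A_2)^{-1/2}$ under $N(0,I)$. Apply this to two independent draws of the signs, whose product is again a vector of random signs. We obtain
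\[
\mathcal K\leq\log\E\det(I_n-A)^{-1},\qquad A=(\Gamma D)^2 .
\]
Expand $-\log\det(I_n-A)=\sum_{k\geq1}\tr(A^k)/k$. For $k\geq4$, H\"older's inequality for Schatten norms gives
\[
|\tr(A^k)|\leq\theta^{2(k-4)}\tr\{(AA^\top)^2\}=\theta^{2(k-4)}\tr\{(\Gamma^2D)^4\}.
\]
Hence $\mathcal K\leq\log\E e^F$, where
\[
F=\tr\{(\Gamma D)^2\}+\tfrac12\tr\{(\Gamma D)^4\}+\tfrac13\tr\{(\Gamma D)^6\}+C\,\tr\{(\Gamma^2D)^4\}.
\]

\emph{Step 2: the exponential moment.} Split $[n]$ into $\lceil n/m\rceil$ consecutive intervals, each of length $m$ except possibly the last. Let $F_b$ be the contribution to $F$ of the diagonal entries in interval $b$. The matrices $\Gamma$ and $\Gamma^2$ have entries $O(1/m)$ and bandwidth $O(m)$. Each of the four terms of $F_b$ therefore has the form
\[
\sum_{t_1,\dots,t_d\in I_b}c_{t_1,\dots,t_d}\,\varepsilon_{t_1}\cdots\varepsilon_{t_d},\qquad|c_{t_1,\dots,t_d}|\leq Cm^{-d},
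\]
with $d=2,4,6,4$ respectively. Here $I_b$ is the set of indices within distance $Cm$ of interval $b$. In particular, $|F_b|\leq C$. All mixed moments of random signs are non-negative, so such a term has second moment at most $Cm^{-2d}\E(\sum_{t\in I_b}\varepsilon_t)^{2d}\leq Cm^{-d}$. The term with $d=2$ has mean zero because $h_0=0$. It follows that
\[
|\E F_b|+\E F_b^2\leq Cm^{-2}.
\]
The $F_b$ can be divided into $J=O(1)$ families, each consisting of independent variables. By H\"older's inequality and the boundedness of $F_b$,
\[
\mathcal K\leq\frac1J\sum_b\log\E e^{JF_b}\leq C\sum_b(|\E F_b|+\E F_b^2)\leq Cn/m^3 .
\]

\emph{Step 3: coupling.} Let $\mathcal I_t$ be the mutual information between $w_t$ and $(w_1,\dots,w_{t-1})$. The chain rule gives $\sum_{t\leq n}\mathcal I_t=\mathcal K$. Since $\Gamma$ is Toeplitz, $\mathcal I_t$ is non-decreasing in $t$. Thus $\mathcal I_t\leq\mathcal K/(n-l)$ for $t\leq l$. Let $\pi_t$ be the conditional density of $w_t$ given its predecessors, and let $\pi_*$ be its marginal density. The squared Hellinger distance is bounded by the divergence, and $\E w_t^2=1$. The Cauchy--Schwarz inequality therefore gives
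\[
\E\int|w|\,|\pi_t-\pi_*|\,\dx w\leq\Big\{\E\int(\sqrt{\pi_t}-\sqrt{\pi_*})^2\dx w\Big\}^{1/2}\Big\{2\,\E\int w^2(\pi_t+\pi_*)\dx w\Big\}^{1/2}\leq2\sqrt{\mathcal I_t}.
\]
The left side bounds the expected Wasserstein distance between $\pi_t$ and $\pi_*$. Let $w_t^*$ be the image of $w_t$ under the increasing map that transports $\pi_t$ to $\pi_*$. Then $\E|w_t-w_t^*|\leq2\sqrt{\mathcal I_t}$. The variable $w_t^*$ is a function of $w_1,\dots,w_t$ and is independent of $w_1,\dots,w_{t-1}$. Put $w_t^*=w_t$ at the added dates outside $[l]$. Then $(w_r^*)_{r>t}$ is independent of $(w_r)_{r\leq t}$ for every $t$. Replacing the future values by their starred versions in the definition of $\tau_k$ gives
\[
\tau_k\leq2\max_{t\leq l}\E|w_t-w_t^*|\leq4\sqrt{\mathcal K/(n-l)},
\]
which proves (i).

For (ii), every finite section $\Gamma$ has norm at most $\theta$. Apply (i) with $n=2l$ and arbitrarily large $l$. By stationarity, this gives the bound $Cm^{-3/2}$ when we condition on any finite stretch of the past. The supremum in the definition of $\tau_k$ can be taken over a countable set of functions, so martingale convergence and Fatou's lemma extend the bound to the whole past. Finally, $(v_t,v_t')$ is Gaussian and its covariances vanish beyond lag $Rm$, so $\tau_k=0$ for $k>Rm$.
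\end{proof}

\end{document}
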